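# An Offline PTAS Does Not Suffice for Nonlinear Online Combinatorial Optimization Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract** The Follow-the-Perturbed-Leader (FPL) method turns a fully polynomial time approximation scheme (FPTAS) into an efficient online algorithm. In this paper, we ask whether a weaker offline algorithm can do the same for nonlinear losses. We construct an explicit problem on $\{0,1\}^d$ whose offline version can be approximated within $1+\varepsilon$ in time $2^{1/\varepsilon}\cdot\mathrm{poly}$, for all nonnegative weights on the losses and all nonnegative linear perturbations. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time player has $\gamma$-scaled regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ over $T$ rounds of this problem. This holds even for $\gamma=2^{d^{1/20}}$, with full information and an oblivious adversary, and it is not limited to black-box reductions. Under the nonuniform Exponential Time Hypothesis, $2^{1/\varepsilon}$ can be replaced by any superpolynomial function of $1/\varepsilon$. In this sense the FPTAS is the exact threshold for general nonlinear losses. Our main tool is a transformation, based on list decoding, that lets an offline algorithm accept linear perturbations while preserving online hardness.

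**Keywords** online combinatorial optimization, follow-the-perturbed-leader, approximation schemes, scaled regret, list decoding

## 1 Introduction

### 1.1 Background

In online combinatorial optimization, a player repeatedly chooses from exponentially many actions before learning what they cost. Low regret is always possible with full information and unlimited computation. The difficulty is to achieve it in polynomial time, and the usual approach is to reuse an offline algorithm. For NP-hard problems that algorithm is only approximate. It is therefore important to know which offline guarantees carry over to the online problem.

Yang, Chen, Zhang and Sun [1] studied this question for linear losses with semi-bandit feedback. They run FPL [2] with an approximation algorithm and nonnegative perturbations. Their regret bound requires an FPTAS, and they leave general approximation algorithms open.

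For linear losses with full information, the FPTAS requirement can be removed: Kakade, Kalai and Ligett [3] convert any approximation algorithm into an online algorithm with the same ratio. For nonlinear losses, FPL still works with an FPTAS that accepts perturbations [4–6], but it does not handle general approximation algorithms. Bampis et al. [6] list the extension of [3] to nonlinear problems as an open question.

One can thus ask whether the FPTAS is needed only by FPL, or by every online algorithm. An oracle lower bound cannot settle this, because a player can inspect both the instance and the code of the offline algorithm.

### 1.2 Our Contribution

We answer this question for nonlinear losses under standard complexity assumptions. Call a player *efficient with ratio* $\gamma$ if it runs in polynomial time and has $\gamma$-scaled regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$, where $d$ is the dimension of the actions. Our results are as follows.

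- We give a general lifting of online problems. An offline algorithm that accepts no perturbation becomes one that accepts every nonnegative linear perturbation. The approximation ratio worsens by at most an inverse polynomial amount, and online hardness is preserved (Theorem 1).
- We exhibit a problem with an offline scheme of running time $2^{1/\varepsilon}\cdot\mathrm{poly}$ that has no efficient player with ratio $2^{d^{1/20}}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If one-way functions exist, this remains true when the regret may also grow polynomially with the length of the instance (Theorem 2).
- We locate the threshold. With full information, every problem whose perturbed offline version has an FPTAS has an efficient player with ratio 1, as was known. Under the nonuniform Exponential Time Hypothesis, every superpolynomial dependence on $1/\varepsilon$ admits a problem with no efficient player of ratio $2^{d^{1/20}}$ (Theorem 3).
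- A gap remains for monotone submodular rewards on a partition matroid. One such class has an offline approximation scheme, but no efficient player achieves a constant ratio above $64/65$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 4).

The lower bounds hold with full information, and hence under any weaker feedback.

### 1.3 Related Work

For linear losses, Garber [7] and Hazan et al. [8] reduced the number of oracle calls in the conversion of [3]. For nonlinear losses, Dudík et al. [4] and Suggala and Netrapalli [5] analyze FPL with oracles of small additive error. Bampis et al. [6] observe that an FPTAS provides such an oracle. Constant-factor algorithms have been converted when they have special structure, including maximal-in-range algorithms [4] and robust greedy algorithms [9].

Several separations between offline and online problems are known. Hazan and Koren [10] prove an oracle lower bound, and Blum [11] separates PAC learning from mistake-bound learning using one-way functions. In both, the offline algorithm does not accept perturbations, so the premise of FPL is absent. In the separations of Bampis et al. [6] and Pedramfar et al. [12], a single loss is easy to optimize, but sums of losses need not be. In our problem, all weighted sums with all nonnegative linear perturbations can be approximated to any constant accuracy.

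We borrow several ideas. A succession of leaders that reveals the past but hides the future appears in [10, 11]. Dobzinski and Vondrák [13] use list-decodable codes to hide a solution in an explicit submodular function. The counting argument in Lemma 4 follows Krajíček, Pudlák and Takeuti [14]. Our code and its decoder are standard [15, 16]. The main new step is to use list decoding to design a worst-case approximation algorithm that handles every nonnegative linear perturbation.

## 2 Problem Statement and Preliminaries

A *problem* is a set of instances. An instance $I$ determines a dimension $d\le\mathrm{poly}(|I|)$ and a rational loss $f(v,y)\in[0,1]$, both computable in polynomial time. Here $v\in\{0,1\}^d$ is an action, and $y$ is a *scenario* of length $\mathrm{poly}(|I|)$.

The player receives $I$ and the horizon $T$. The adversary fixes $y_1,\dots,y_T$ in advance. In round $t$ the player chooses $V_t$, possibly at random, and then observes $y_t$. As in [1], the *$\gamma$-scaled regret* is

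$$R_T^\gamma=\mathbb E\Big[\sum_{t=1}^T f(V_t,y_t)\Big]-\gamma\min_{v}\sum_{t=1}^T f(v,y_t).$$

A player is *efficient with ratio* $\gamma=\gamma(d)$ if it runs in time $\mathrm{poly}(|I|,T)$ and always satisfies

$$R_T^\gamma\le p(d)\,T^{1-\rho}$$

for a fixed polynomial $p$ and a constant $\rho>0$. Regret bounds for FPL and for exponential weights have this form. The player is *weakly efficient* if the same holds with $p(|I|)$ in place of $p(d)$.

The *offline problem* takes an instance, scenarios $y_1,\dots,y_m$, rational weights $\lambda_s\ge0$, and rational prices $\pi_{i,0},\pi_{i,1}\ge0$. It asks to minimize

$$G(v)=\sum_{s=1}^m\lambda_s f(v,y_s)+g(v),\qquad g(v)=\sum_{i=1}^d\pi_{i,v_i}.\tag{1}$$

It is *unperturbed* if all prices are zero.

For an example, consider a route through $d$ stages with two parallel links in each. An action picks one link per stage, and the prices are nonnegative link costs. Thus $g$ is exactly the kind of perturbation used in [1].

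Let $h:[1,\infty)\to[1,\infty)$ be nondecreasing. An *$h$-scheme* is a deterministic algorithm that approximates (1) within $1+\varepsilon$, for every $\varepsilon\in(0,1]$, in time $h(1/\varepsilon)$ times a fixed polynomial in the input length. Every $h$-scheme is a polynomial time approximation scheme (PTAS). It is an FPTAS when $h$ is polynomially bounded. We call $h$ *superpolynomial* if $\log h(x)/\log x\to\infty$.

The *nonuniform Exponential Time Hypothesis* (ETH) is the circuit version of the hypothesis of [17]. We only use its consequence that 3-SAT on $n$ variables has no circuits of size $2^{o(n)}$. We also use two published results.

**Fact 1** (Guruswami and Sudan [15]). *Given $M$ distinct points of $\mathbb F_q^2$, a degree bound $N\ge1$, and $t>\sqrt{NM}$, one can list all polynomials of degree at most $N$ whose graphs contain at least $t$ of the points. This takes deterministic time $\mathrm{poly}(M,N,q)$.*

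**Fact 2** (Rompel [18]). *If one-way functions exist, there is a signature scheme with the following property. No probabilistic polynomial-time algorithm, given the public key and signatures on messages of its choice, can sign a new message with non-negligible probability.*

**Notation remark** We write $\operatorname{dist}$ for Hamming distance and $(r)_+=\max\{r,0\}$. For a binary vector $x$, the vector $\chi(x)$ has entries $(-1)^{x_i}$.

## 3 Our Construction and Algorithm

We start from a *base problem* with actions $\sigma\in\{0,1\}^N$ and loss $\ell(\sigma,y)$. We encode base actions as codewords and let the loss increase slowly with the distance from the code.

The offline algorithm rests on a dichotomy. If the prices are correlated with the optimal codeword, list decoding recovers that codeword from the prices. If they are not, an encoding of a good unperturbed solution can be approached almost as closely for the same price.

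**The code.** A lifted instance consists of a base instance and an integer $k\ge N$ written in unary. Let $K$ be the least power of two with $K\ge32k^2$. Let $q$ be the least power of two with $q\ge64NK^4$. Set

$$d=q^2,\qquad R=d/8,\qquad \Delta=2d/K.$$

For $\sigma\in\{0,1\}^N$ and $\nu\in\mathbb F_q$, let $P_{\sigma,\nu}(X)=\nu+\sum_{j=1}^N\sigma_jX^j$. The codeword $x_{\sigma,\nu}\in\{0,1\}^d$ has the bit $\operatorname{Tr}(b\,P_{\sigma,\nu}(a))$ at position $(a,b)\in\mathbb F_q^2$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Each base action therefore has $q$ encodings.

Two distinct polynomials agree at no more than $N$ points $a$. At every other $a$, their codewords differ in $q/2$ positions. Hence distinct codewords have distance at least

$$(q-N)q/2\ge 3d/8.\tag{2}$$

In particular, at most one codeword lies at distance less than $R$ from a given $v$. If $x_{\sigma,\nu}$ is such a codeword, put $\sigma(v)=\sigma$. If there is none, put $\sigma(v)=0^N$.

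**The lifted loss.** Define

$$\theta(r)=(1+1/k)^{-\lfloor (R-r)_+/(2\Delta)\rfloor}.$$

This function is nondecreasing and equals 1 for $r\ge R$. Since $R/(2\Delta)=K/32\ge k^2$, it satisfies

$$\theta(0)\le2^{-k},\qquad \theta(r+2\Delta)\le(1+1/k)\,\theta(r).\tag{3}$$

The lifted loss is

$$f(v,y)=\min_{\text{codewords }x}\Big\{\theta(\operatorname{dist}(v,x))+\big(1-\theta(\operatorname{dist}(v,x))\big)\,\ell(\sigma(x),y)\Big\}.\tag{4}$$

Every term is at most 1, and all but at most one equal 1. A codeword nearest to $v$ attains the minimum for all $y$ simultaneously.

**The offline algorithm.** Given the prices, let $z_i$ be a cheaper value for coordinate $i$, and let $w_i=|\pi_{i,1}-\pi_{i,0}|$. Then

$$g(v)=g(z)+\sum_{i:\,v_i\ne z_i}w_i.$$

Number the coordinates so that $w_1\le\dots\le w_d$.

For a codeword $x$, let $D_i(x)$ be the number of disagreements between $z$ and $x$ in the first $i$ coordinates. For $0\le j\le D_d(x)$, let $z^{x,j}$ be obtained from $z$ by flipping its first $j$ disagreements with $x$. These actions form the *path to $x$*.

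Let $u^{(i)}$ equal $\chi(z)$ on the first $i$ coordinates and zero elsewhere. Call a codeword $x$ *exposed* if

$$|\langle u^{(i)},\chi(x)\rangle|\ge d/K\quad\text{for some } i\in\{d/K,\,2d/K,\,\dots,\,d\}.$$

---

**Algorithm 1** Offline optimization with linear perturbations

**Input:** a lifted instance, scenarios, weights and prices; an algorithm $\mathcal A$ for the unperturbed base problem.

1. Run $\mathcal A$ on $F(\sigma)=\sum_s\lambda_s\ell(\sigma,y_s)$ and obtain $\sigma^\circ$.
2. List all exposed codewords, using Lemma 1 below.
3. Add the $q$ encodings of $\sigma^\circ$ to the list.
4. Evaluate $G$ on the path to every listed codeword, and return the best action found.

---

**The chain problem.** Our hardness results use one base problem. An instance is a Boolean circuit $C$ with $N$ inputs. Actions and scenarios are $N$-bit strings, compared as integers, and

$$\ell(\sigma,y)=\begin{cases}0&\text{if } C(\sigma)=C(y)=1\text{ and }\sigma\ge y,\\ 1&\text{otherwise.}\end{cases}$$

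Its unperturbed offline problem is solved exactly by the largest input scenario that $C$ accepts. If there is none, every action is optimal.

We denote the lifted chain problem by $\Pi$. Its restriction to instances with $2^N\le h(k)$ is denoted by $\Pi_h$.

## 4 Theoretical Analysis

The first theorem describes the lifting for an arbitrary base problem.

**Theorem 1.** *Suppose $\mathcal A$ is a deterministic polynomial-time $\beta$-approximation algorithm for the unperturbed base problem. Then the lifted problem has the following properties.*

*(a) The dimension $d$ depends only on $N$ and $k$, and $d=O(k^{18})$. The maps $f$ and $\sigma(\cdot)$ are computable in polynomial time.*

*(b) For every action $v$, codeword $x$ and scenario $y$,*
$$f(v,y)\ge\ell(\sigma(v),y),\qquad f(x,y)\le\ell(\sigma(x),y)+2^{-k}.$$

*(c) Algorithm 1 approximates (1) within $\max\{\beta,1+1/k\}$ in polynomial time. Moreover, (1) can be solved exactly in time $2^N\cdot\mathrm{poly}$.*

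By (b), decoding the actions of a lifted player gives a base player whose $\gamma$-scaled regret is larger by at most $\gamma2^{-k}T$. Online hardness therefore passes to the lifted problem. For the chain problem, this gives our separation.

**Theorem 2.** *The problem $\Pi$ has an $h$-scheme with $h(x)=2^x$. Let $\gamma=O(2^{d^{1/20}})$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, $\Pi$ has no efficient player with ratio $\gamma$.*

*(b) If one-way functions exist, $\Pi$ has no weakly efficient player with ratio $\gamma$.*

This excludes every constant ratio and every ratio polynomial in $d$. The next theorem shows that the failure begins as soon as the dependence on $1/\varepsilon$ is superpolynomial.

**Theorem 3.** *(a) If $h$ is polynomially bounded, every problem with an $h$-scheme has an efficient player with ratio 1.*

*(b) If $h$ is superpolynomial, then $\Pi_h$ has an $h$-scheme. Under the nonuniform ETH, it has no efficient player with ratio $O(2^{d^{1/20}})$.*

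Part (a) is known [4–6]. We include a short proof so that both sides of the threshold are established in the same model.

The last theorem concerns rewards. We identify an action $v$ with the set $\{(i,v_i):i\le d\}$, which is a base of a partition matroid on $2d$ elements.

**Theorem 4.** *There is a problem with polynomial-time computable, nonnegative, monotone submodular rewards on this matroid, with values in $[64,65]$ on the bases, such that the following hold.*

*(a) Any nonnegative combination of rewards, plus any nonnegative linear function, can be maximized within a factor $1-\varepsilon$ in time $2^{1/\varepsilon}\cdot\mathrm{poly}$.*

*(b) Let $\mu,\rho>0$ be constants and $p$ a polynomial. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no player running in time $\mathrm{poly}(|I|,T)$ always earns an expected reward of at least*
$$(64/65+\mu)\,\mathrm{OPT}-p(d)\,T^{1-\rho},$$
*where $\mathrm{OPT}$ is the total reward of the best fixed action.*

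### 4.1 Technical Lemmas

Lemmas 1–3 analyze Algorithm 1. Lemma 4 supplies the online hardness, and Lemma 5 is the known FPL bound.

We begin with the standard decoder for our code, in the form that we need.

**Lemma 1.** *Given $u\in\{-1,0,1\}^d$, all codewords $x$ with $|\langle u,\chi(x)\rangle|\ge d/K$ can be listed in time $\mathrm{poly}(d)$.*

*Proof.* For $a,e\in\mathbb F_q$, let

$$\hat u_a(e)=\frac1q\sum_{b\in\mathbb F_q}u_{a,b}(-1)^{\operatorname{Tr}(be)}.$$

By Parseval's identity, $\sum_e\hat u_a(e)^2\le1$. Hence the set

$$W=\{(a,e):|\hat u_a(e)|\ge1/(2K)\}$$

has at most $4K^2q$ points.

If $x$ encodes the polynomial $P$, then

$$\frac{\langle u,\chi(x)\rangle}{d}=\frac1q\sum_a\hat u_a(P(a)).$$

Each summand has absolute value at most 1. So if the left side has absolute value at least $1/K$, at least $q/(2K)$ of the points $(a,P(a))$ lie in $W$. The choice of $q$ gives

$$\frac q{2K}\ge4K\sqrt{Nq}>\sqrt{N|W|}.$$

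Fact 1 lists all such polynomials. We keep those that define codewords with the required correlation. □

Unexposed codewords are always available, and they all disagree with $z$ at nearly the same rate.

**Lemma 2.** *Every base action has an unexposed encoding. If $x$ and $x^*$ are both unexposed, then $|D_i(x)-D_i(x^*)|\le\Delta$ for all $i$.*

*Proof.* Fix $\sigma$. For $\nu\ne\nu'$,

$$\langle\chi(x_{\sigma,\nu}),\chi(x_{\sigma,\nu'})\rangle=\sum_{a,b}(-1)^{\operatorname{Tr}(b(\nu+\nu'))}=0.$$

These $q$ vectors are thus orthogonal, each with squared norm $d$. Bessel's inequality gives

$$\sum_\nu\langle u^{(i)},\chi(x_{\sigma,\nu})\rangle^2\le d^2.$$

Each of the $K$ tested indices therefore exposes at most $K^2$ encodings of $\sigma$. Since $K^3<q$, some encoding is unexposed.

Now let $x$ be unexposed. Every $i$ exceeds a multiple of $d/K$, possibly zero, by less than $d/K$. Hence $|\langle u^{(i)},\chi(x)\rangle|\le2d/K$. This inner product equals $i-2D_i(x)$, so $|D_i(x)-i/2|\le d/K$. The same holds for $x^*$, and the second claim follows. □

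The following lemma is the key step. It exchanges an unknown codeword for a known one without increasing the price, however uneven the prices are.

**Lemma 3.** *Let $v^*$ be an action and $x^*$ a codeword.*

*(a) Some $v$ on the path to $x^*$ satisfies $g(v)\le g(v^*)$ and $\operatorname{dist}(v,x^*)\le\operatorname{dist}(v^*,x^*)$.*

*(b) If $x^*$ and $x$ are unexposed, some $v$ on the path to $x$ satisfies $g(v)\le g(v^*)$ and $\operatorname{dist}(v,x)\le\operatorname{dist}(v^*,x^*)+2\Delta$.*

*Proof.* Consider the $D_d(x^*)$ coordinates where $z$ and $x^*$ disagree, and suppose $v^*$ agrees with $x^*$ on $j$ of them. Then $v^*$ pays for at least these $j$ flips, whereas $z^{x^*,j}$ pays only for the $j$ cheapest. On the remaining $D_d(x^*)-j$ coordinates, $v^*$ disagrees with $x^*$. Therefore

$$g(z^{x^*,j})\le g(v^*),\qquad \operatorname{dist}(z^{x^*,j},x^*)=D_d(x^*)-j\le\operatorname{dist}(v^*,x^*).\tag{5}$$

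This proves (a).

For (b), let $j'=(j-\Delta)_+$. Take $1\le e\le j'$, and let $i$ be the position of the $(e+\Delta)$-th disagreement between $z$ and $x^*$. Lemma 2 gives $D_i(x)\ge e$. So the $e$-th disagreement between $z$ and $x$ exists and occurs at or before position $i$. Its weight is at most $w_i$.

Summing over $e$ shows that $v=z^{x,j'}$ satisfies $g(v)\le g(z^{x^*,j})$. Also, by Lemma 2,

$$\operatorname{dist}(v,x)=D_d(x)-j'\le D_d(x^*)-j+2\Delta.$$

Both claims now follow from (5). □

For an instance of $\Pi$, a *chain* is a sequence $y_1<\dots<y_T$ of strings accepted by $C$. A player scores a *hit* if $\ell(\sigma(V_t),y_t)=0$ in at least one round. The next lemma shows that even one hit is hard to guarantee.

**Lemma 4.** *Fix $\delta>0$, and let $k=k(n)\ge2n$ and $T=T(n)<2^n$. Suppose a player runs in time $\mathrm{poly}(|I|,T)$. Suppose also that, for all large $n$, it scores a hit with probability at least $\delta$ on every chain of length $T$ of every instance with parameters $N=2n$ and $k$. Then 3-SAT on $n$ variables has circuits of size $\mathrm{poly}(k,T)$.*

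*Proof.* Viewed as sets of clauses, there are at most $2^{8n^3}$ formulas in 3-CNF on $n$ variables. Fix a satisfying assignment $\omega(\varphi)$ for each satisfiable formula $\varphi$.

Given formulas $\varphi_1,\dots,\varphi_T$, let $C$ accept $(j,\omega)$ exactly when $1\le j\le T$ and $\omega$ satisfies $\varphi_j$. Here $j$ occupies the $n$ most significant bits. This circuit has size $\mathrm{poly}(n,T)$. If all the formulas are satisfiable, then $y_t=(t,\omega(\varphi_t))$ is a chain.

Let $U$ be any nonempty set of satisfiable formulas. Draw $\varphi_1,\dots,\varphi_T$ independently and uniformly from $U$, and run the player on this chain. Let $E_j$ be the event that, in some round $t\le j$, we have $\sigma(V_t)=(j,\omega)$ with $\omega$ satisfying $\varphi_j$. A hit implies one of these events. Hence $\Pr[E_j]\ge\delta/T$ for some $j$.

By averaging, we can fix the player's random bits and all formulas other than $\varphi_j$ so that $E_j$ holds for at least a $\delta/T$ fraction of the choices $\varphi_j\in U$.

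The actions $V_1,\dots,V_j$ depend only on the random bits, the instance, $T$, and $y_1,\dots,y_{j-1}$. Computing them does not require $\omega(\varphi_j)$. We can therefore hardwire the fixed data into a circuit that acts on an input formula $\varphi$ as follows:

1. It places $\varphi$ in position $j$ and simulates the player until $V_j$ is chosen.
2. It decodes $V_1,\dots,V_j$ using Lemma 1.
3. It accepts if one of the decoded assignments satisfies $\varphi$.

This circuit has size $\mathrm{poly}(k,T)$. It accepts at least a $\delta/T$ fraction of $U$, and it accepts no unsatisfiable formula.

Start with $U$ equal to the set of all satisfiable formulas. Remove those accepted by the circuit, and repeat. After at most $\lceil8n^3T/\delta\rceil$ repetitions, at most $2^{8n^3}e^{-8n^3}<1$ formulas remain. The disjunction of the resulting circuits decides 3-SAT. □

Finally, we recall why an FPTAS is sufficient. The argument is the coordinatewise stability argument of [4, 5].

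**Lemma 5.** *Let $L=\lceil\sqrt T\rceil$. For any problem, one call per round to a $(1+\frac1{dL+T})$-approximation algorithm for (1) suffices to guarantee $R_T^1\le5d\sqrt T$.*

*Proof.* Draw $Z_1,\dots,Z_d$ independently and uniformly from $\{1,\dots,L\}$, and put

$$G_t(v)=Z^{\mathsf T}v+\sum_{s\le t}f(v,y_s).$$

Play an approximate minimizer $V_t$ of $G_{t-1}$. Since $G_{t-1}\le dL+T$, its additive error is at most 1.

For the analysis, let $U_t$ minimize $G_t$. Then $U_t$ is also within 1 of the minimum of $G_{t-1}$. If $V_t$ and $U_t$ differ in coordinate $i$, the minima of $G_{t-1}$ over $\{v_i=0\}$ and over $\{v_i=1\}$ differ by at most 1. Given the other coordinates of $Z$, this happens for at most three values of $Z_i$. Thus $\Pr[V_t\ne U_t]\le3d/L$.

Moreover, $f(U_t,y_t)\le\min G_t-\min G_{t-1}$. Summing over $t$, the total loss of the $U_t$ exceeds that of the best fixed action by at most $dL$. Therefore

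$$R_T^1\le dL+3dT/L\le5d\sqrt T.\qquad\square$$

### 4.2 Proofs of the Main Results

We first prove the lifting theorem.

*Proof of Theorem 1.* (a) We have $K<64k^2$ and $q<128NK^4$, so $d=O(k^{18})$. A codeword $x$ at distance less than $R$ from $v$ satisfies $\langle\chi(v),\chi(x)\rangle>3d/4$. Lemma 1 finds it if it exists, and this determines $\sigma(v)$ and $f(v,y)$.

(b) If some codeword lies at distance less than $R$ from $v$, then $f(v,y)$ is a convex combination of 1 and $\ell(\sigma(v),y)$. Otherwise $f(v,y)=1$. This gives the first inequality. The second follows from (3) and (4).

(c) The running time is polynomial by Lemma 1. Put $\Lambda=\sum_s\lambda_s$ and

$$\Phi(r,\sigma)=\theta(r)\Lambda+(1-\theta(r))F(\sigma).$$

Since $F(\sigma)\le\Lambda$, this is nondecreasing in $r$. By (4), every action $v$ and codeword $x$ satisfy

$$G(v)\le g(v)+\Phi(\operatorname{dist}(v,x),\sigma(x)),\tag{6}$$

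with equality when $x$ is nearest to $v$.

Let $v^*$ minimize $G$, and let $x^*$ be a nearest codeword. Write $r^*=\operatorname{dist}(v^*,x^*)$ and $\sigma^*=\sigma(x^*)$.

By Lemma 3(a) and (6), the path to $x^*$ contains an optimal action. Searching the paths to all $2^Nq$ codewords therefore solves (1) exactly. It also follows that Algorithm 1 is exact when $x^*$ is exposed.

Suppose $x^*$ is unexposed. By Lemma 2, the list contains an unexposed encoding $x$ of $\sigma^\circ$. Let $v$ be the action given by Lemma 3(b). Using (6), the monotonicity of $\theta$, (3), and $F(\sigma^\circ)\le\beta F(\sigma^*)$, we obtain

$$\begin{aligned}
G(v)&\le g(v^*)+\Phi(r^*+2\Delta,\sigma^\circ)\\
&\le g(v^*)+(1+1/k)\,\theta(r^*)\Lambda+\beta\,(1-\theta(r^*))F(\sigma^*)\\
&\le\max\{\beta,1+1/k\}\,G(v^*).\qquad\square
\end{aligned}$$

We next turn to the separation.

*Proof of Theorem 2.* The chain problem has $\beta=1$. If $\varepsilon\ge1/k$, run Algorithm 1. Otherwise run the exact algorithm, for which $2^N\le2^k\le2^{1/\varepsilon}$. This is the required scheme.

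Both hardness claims use the following observation. On a chain, the base action $y_T$ has loss zero in every round. By Theorem 1(b), its encodings have total loss at most $2^{-k}T$, whereas a player without a hit has total loss $T$. Since $d^{1/20}=O(k^{9/10})$, we have $\gamma2^{-k}\le1/4$ for large $k$. Hence, on every chain and for large $k$,

$$R_T^\gamma\le T/4\quad\Longrightarrow\quad\Pr[\text{hit}]\ge1/2.\tag{7}$$

(a) Suppose an efficient player exists. Take $k=N=2n$ and $T=\lceil(4p(d))^{1/\rho}\rceil$. The dimension does not depend on the circuit $C$, so $T=\mathrm{poly}(n)$ is fixed before $C$ is chosen. We have $R_T^\gamma\le T/4$, and $T<2^n$ for large $n$. By (7) and Lemma 4, 3-SAT has circuits of polynomial size.

(b) Take the signature scheme of Fact 2 with security parameter $n$. Let the messages be $n$-bit integers, and pad the signatures to a fixed polynomial length. Given a public key, let $C$ accept $(j,\omega)$ exactly when $\omega$ is a valid signature on $j$. Again $j$ occupies the most significant bits. Take $k=N$.

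The length of this instance is polynomial in $n$ and independent of $T$. A weakly efficient player therefore has $R_T^\gamma\le T/4$ for some $T=\mathrm{poly}(n)$. Let $y_t$ consist of $t$ and a signature on $t$. For large $n$ these scenarios form a chain, so (7) applies for every choice of the key and the signatures.

A forger simulates this game and requests the signature on $t$ only after $V_t$ has been chosen. It stops as soon as $\sigma(V_t)=(j,\omega)$ is accepted by $C$ with $j\ge t$. At that moment no signature on $j$ has been requested. Every hit produces such a pair, so the forger succeeds with probability at least $1/2$. This contradicts Fact 2. □

*Proof of Theorem 3.* Part (a) follows from Lemma 5.

For (b), use the same scheme as in Theorem 2. The exact algorithm is needed only when $\varepsilon<1/k$, and then $2^N\le h(k)\le h(1/\varepsilon)$. So $\Pi_h$ has an $h$-scheme.

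Let $k(n)$ be the least integer $k\ge2n$ with $h(k)\ge2^{2n}$. Since $h$ is superpolynomial, $k(n)=2^{o(n)}$. Every instance with $N=2n$ and $k=k(n)$ belongs to $\Pi_h$.

Suppose $\Pi_h$ has an efficient player, and take

$$T=\lceil(4p(d))^{1/\rho}\rceil=\mathrm{poly}(k)=2^{o(n)}.$$

By (7) and Lemma 4, 3-SAT has circuits of size $\mathrm{poly}(k,T)=2^{o(n)}$. This contradicts the nonuniform ETH. □

*Proof of Theorem 4.* Use the instances, scenarios and code of $\Pi$. Let $\psi(s)=(1-4s/d)_+^2$. For a subset $X$ of the $2d$ elements, define the reward

$$H(X,y)=\frac{16|X|(5d-|X|)}{d^2}+\sum_{\text{codewords }x}\big(1-\ell(\sigma(x),y)\big)\,\psi(|X\triangle x|).$$

By (2), distinct codewords have a symmetric difference of size at least $3d/4$. Thus, for any $X$ and any two elements $e,e'\notin X$, at most one codeword contributes on the four sets $X$, $X+e$, $X+e'$ and $X+e+e'$.

On $[0,\infty)$ we have $|\psi'|\le8/d$, and $\psi'$ is $32/d^2$-Lipschitz. So the first differences of the sum over codewords are at most $8/d$ in absolute value, and its mixed second differences are at most $32/d^2$ in absolute value. The first term of $H$ has first differences at least $16/d$ and second differences equal to $-32/d^2$. Hence $H(\cdot,y)$ is monotone and submodular.

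To evaluate $H$, take an action $v$ that agrees with $X$ on every pair in which $X$ has exactly one element. A contributing codeword satisfies $\operatorname{dist}(v,x)\le|X\triangle x|<d/4$, so Lemma 1 finds it.

On actions, the first term equals 64, so $H\in[64,65]$. With $\Lambda$ and $F$ as before,

$$\sum_s\lambda_sH(v,y_s)=64\Lambda+\max_x\ \psi\big(2\operatorname{dist}(v,x)\big)\big(\Lambda-F(\sigma(x))\big).$$

(a) Turn the linear bonus into prices by subtracting each coefficient from the larger one in its pair. Generate the candidates of Algorithm 1, and return the one with the largest total reward.

Let $x^*$ be a codeword nearest to an optimal action. By Lemma 3(a), the path to $x^*$ contains an optimum. So the output is optimal if $x^*$ is exposed. Otherwise apply Lemma 3(b) to an unexposed encoding of $\sigma^\circ$. Since $\sigma^\circ$ minimizes $F$, the resulting candidate falls short of the optimum by at most

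$$\Lambda\cdot\frac8d\cdot4\Delta=\frac{64\Lambda}{K}.$$

The optimum is at least $64\Lambda$, so the relative error is at most $1/K\le1/k$. For $\varepsilon<1/k$, search the paths to all codewords in time $2^N\cdot\mathrm{poly}\le2^{1/\varepsilon}\cdot\mathrm{poly}$.

(b) On a chain, $\mathrm{OPT}=65T$, and a player without a hit earns exactly $64T$. Take $k=N=2n$ and $T=\mathrm{poly}(n)$ with $p(d)T^{1-\rho}\le\mu T$. The assumed guarantee then gives an expected reward of at least $(64+\mu)T$. A hit therefore has probability at least $\mu$, and Lemma 4 implies $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

### 4.3 Discussions

FPL learns by making small random price changes and observing which solution becomes best. In the lifted problem, random prices favor a hidden codeword only slightly. An offline algorithm must notice this advantage at very high accuracy, but Lemma 3 allows it to ignore the advantage at accuracy $1/k$. An FPTAS can afford the higher accuracy, whereas a superpolynomial scheme need not.

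Some complexity assumption is necessary. If $\mathrm P=\mathrm{NP}$, the exponential weights distribution can be approximately sampled in polynomial time [19], and every problem has an efficient player.

The instances in Lemma 4 have length polynomial in the horizon. Theorems 2(a), 3(b) and 4(b) therefore concern regret bounds that are polynomial in the dimension, although the running time may be polynomial in the whole instance. Theorem 2(b) removes this restriction for the main separation, under a cryptographic assumption.

Our hard losses are nonlinear, so there is no conflict with [3]. We make no claim about the linear semi-bandit problem of [1]. Likewise, Theorem 3 identifies which running-time guarantees suffice for *every* problem. A particular problem without an FPTAS may still have a good online algorithm.

## 5 Conclusion and Future Work

We studied how strong an offline approximation algorithm must be to guarantee an efficient online algorithm for nonlinear losses. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a PTAS that accepts all nonnegative linear perturbations does not guarantee even a polynomial online ratio. Under the nonuniform ETH, the same is true for every superpolynomial dependence on $1/\varepsilon$, while a polynomial dependence gives ratio 1 with full information.

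Several questions remain. We did not optimize the exponent $1/20$, and it would be interesting to know whether $64/65$ in Theorem 4 can be lowered to $1-1/e$. We do not know whether Theorem 2(b) follows from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ alone. Finally, our problems are built from codes, and finding such a separation for a classical scheduling or covering problem is a natural next step.
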